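# A direct proof of root-$n$ consistency for envelope-based partial least squares in functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we give a short, self-contained proof of the main theorem of Wu, Antonelli and Su: the functional envelope-based partial least squares estimator has mean squared error of order $1/n$ when the regression operator has finite rank. We first show that the envelope objective function bounds the distance from the estimator to ordinary least squares, for every data set. We then evaluate the objective at the true envelope, where it is bounded by a sum of chi-squared ratios. No limit distribution or convergence of the estimated subspace is needed. The argument gives an explicit finite-sample bound. It also covers a dimension selected by BIC and gives explicit basis sizes for consistency when the rank is infinite.

## 1. Introduction

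Regression with functional predictors requires dimension reduction, and partial least squares (PLS) is a common way to carry it out ([6]). Envelopes, introduced in [4], provide a population model for PLS. It was shown in [3] that the SIMPLS algorithm estimates the predictor envelope, and that the same subspace can be estimated by maximum likelihood. Wu, Antonelli and Su [12] apply the likelihood estimator to basis coordinates of functional data and call the result functional envelope-based PLS (FEPLS). Their main result, Theorem 1 of [12], states that $nE\|\hat B-B\|_{op}^2$ stays bounded when the chosen bases capture a finite-rank regression operator $B$.

Existing proofs of root-$n$ rates for envelope estimators are asymptotic. The proof in [12] quotes the asymptotic normality result of [3, Proposition 9], which rests on the theory of overparameterized structural models ([9]). It then passes from convergence in distribution to bounded second moments. This step requires control of the tails, which is not supplied there. Another route is to show that the estimated subspace is root-$n$ consistent ([5, Proposition 3]), but this also gives a rate only in probability. The finite-sample risk calculations that we know of, such as [8, Proposition 4.1], take the envelope to be known.

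In this paper, we bound the second moment directly. One deterministic inequality, Proposition 1, replaces the local analysis of the likelihood. The remaining tools are block determinants, Gram–Schmidt orthogonalization, chi-squared moments and Hölder's inequality. No result from the envelope literature is used in the proofs.

Several ingredients have precedents. Splitting the objective into a part that favors reducing subspaces and a part that measures fit appears in [5, Section 3.1] and [2, Section 2]. Comparing a minimizer with the true parameter is the usual basic inequality of M-estimation ([10]). The statistic in Proposition 2 is Wilks' criterion for independence ([11]), and its factorization is classical ([1, Chapters 8 and 9]). Our treatment of BIC uses the population gap found in [13, Lemma 2], which we reprove. Our contribution is Proposition 1 and its combination with these ideas to obtain a moment bound.

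## 2. Review of multivariate predictor envelopes

Consider the model
$$
y=\beta x+e, \tag{1}
$$
where $x\in\mathbb R^p$ and $e\in\mathbb R^r$ are independent, centered Gaussian vectors. Write $\Sigma_x$, $\Sigma_e$ and $\Sigma_y$ for the covariance matrices. The joint covariance matrix $\Sigma$ of $(x,y)$ is positive definite. A subspace *reduces* $\Sigma_x$ if it is spanned by eigenvectors of $\Sigma_x$. The *predictor envelope* is the smallest such subspace that contains $\operatorname{span}(\beta^T)$, and $u$ denotes its dimension.

Let the rows of $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf Y\in\mathbb R^{n\times r}$ hold $n$ independent observations. The matrix $S=n^{-1}(\mathbf X,\mathbf Y)^T(\mathbf X,\mathbf Y)$ has blocks $S_x,S_{xy},S_{yx},S_y$, and it is almost surely positive definite when $n\ge p+r$. Put $S_{x|y}=S_x-S_{xy}S_y^{-1}S_{yx}$. Let $\mathcal G_k$ be the set of $p\times k$ matrices with orthonormal columns. For $G\in\mathcal G_k$, define
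$$
J(G)=\log|G^TS_{x|y}G|+\log|G^TS_x^{-1}G|,\qquad
\hat\beta_G=S_{yx}G(G^TS_xG)^{-1}G^T. \tag{2}
$$
Empty determinants equal one, and $\hat\beta_G=0$ when $k=0$. Thus $\hat\beta_G$ comes from the least squares fit of $\mathbf Y$ on $\mathbf XG$, and $G=I_p$ gives the ordinary least squares estimator $\hat\beta_{ols}$.

The *envelope estimator* of dimension $k$ is $\hat\beta_{\hat G_k}$, where $\hat G_k$ is any measurable minimizer of $J$ over $\mathcal G_k$. The Bayesian information criterion (BIC) selects a dimension $\hat k$ that minimizes $nJ(\hat G_k)+rk\log n$ over $0\le k\le p$.

Positive definiteness of $\Sigma$ is implicit in this definition. Without it, either an inverse in (2) does not exist, or $J$ attains the value $-\infty$ for every $k\ge1$. Centering the data changes nothing essential: $nS$ is then distributed as the Gram matrix of $n-1$ independent observations, and (2) is invariant under rescaling of $S$. The proofs below then apply with $n-1$ observations.

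## 3. Notations and definitions

We write $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the positive semidefinite order. For a random variable $Z$, let $\|Z\|_3=(E|Z|^3)^{1/3}$. We also set
$$
D(G)=J(G)-J(I_p),\qquad \kappa=\operatorname{tr}(\Sigma_y)\operatorname{tr}(\Sigma_x^{-1}),\qquad n_0=2(p+r)+10.
$$

Two groups of textbook facts will be used. First, a positive definite matrix $M$, partitioned into $2\times2$ blocks, satisfies
$$
|M|=|M_{11}|\,|M_{22}-M_{21}M_{11}^{-1}M_{12}|,\qquad |(M^{-1})_{11}|=|M_{22}|/|M|. \tag{3}
$$
It also satisfies Fischer's inequality $|M|\le|M_{11}||M_{22}|$, with equality only if $M_{12}=0$ ([7]). Second, $E(\chi_d^2)^3=d(d+2)(d+4)$, and $E(\chi_d^2)^{-3}=\{(d-2)(d-4)(d-6)\}^{-1}$ for $d>6$. Hence
$$
\|\chi_d^2\|_3\le d+2,\qquad \|1/\chi_d^2\|_3\le \frac1{d-6}\ \text{ if } d>6. \tag{4}
$$

## 4. Functional predictor envelope linear model

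### 4.1. Model

Let $\mathcal H_X$ and $\mathcal H_Y$ be separable Hilbert spaces. The model of [12] is
$$
Y=BX+\epsilon,
$$
where $X\in\mathcal H_X$ and $\epsilon\in\mathcal H_Y$ are independent, centered Gaussian elements and $B:\mathcal H_X\to\mathcal H_Y$ is compact. Several functional predictors are handled by taking $\mathcal H_X$ to be a product space. The response may be a scalar, a vector or a function.

### 4.2. Estimation

Choose orthonormal elements $b_1,\dots,b_p\in\mathcal H_X$ and $c_1,\dots,c_r\in\mathcal H_Y$. The sizes $p$ and $r$ are called $m_x$ and $m_y$ in [12]. Let $U:\mathbb R^p\to\mathcal H_X$ and $W:\mathbb R^r\to\mathcal H_Y$ be the isometries that send the standard basis vectors to these elements, and put
$$
x=U^*X,\qquad y=W^*Y,\qquad \beta=W^*BU.
$$
As in the theory of [12], these coordinates are observed exactly. Their covariance matrix is nonsingular, as (2) requires. The FEPLS estimator is
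$$
\hat B=W\hat\beta U^*,
$$
where $\hat\beta$ is the envelope estimator computed from $n$ independent copies of $(x,y)$. The quantities $u$ and $\kappa$ refer to these coordinates. The envelope of $B^*$ in $\mathcal H_X$ itself may be infinite-dimensional.

### 4.3. Theoretical properties of FEPLS estimators

The first proposition is deterministic. It shows that any $G$ with a small objective value gives an estimate close to least squares, whether or not its span is close to the envelope.

**Proposition 1.** *If $S$ is positive definite, then for every $k$ and every $G\in\mathcal G_k$,*
$$
\|\hat\beta_G-\hat\beta_{ols}\|_F^2\le \operatorname{tr}(S_y)\operatorname{tr}(S_x^{-1})\,D(G).
$$
*In particular, $D(G)\ge0$.*

Since $\hat G_k$ minimizes $D$ over $\mathcal G_k$, it is enough to bound $D$ at one nonrandom matrix.

**Proposition 2.** *Suppose that (1) holds, and that the span of a nonrandom $\Phi\in\mathcal G_k$ reduces $\Sigma_x$ and contains $\operatorname{span}(\beta^T)$. Then, for $n\ge n_0$,*
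$$
n\|D(\Phi)\|_3\le 2(p-k)(p+r+1).
$$

Together, the two propositions give the main theorem.

**Theorem 1.** *Suppose that $\operatorname{ran}(B^*)\subseteq\operatorname{span}(b_1,\dots,b_p)$ and $\operatorname{ran}(B)\subseteq\operatorname{span}(c_1,\dots,c_r)$, so that $B$ has finite rank.*

*(i) If the fitted dimension is a fixed $k$ with $u\le k\le p$, then for every $n\ge n_0$,*
$$
nE\|\hat B-B\|_{op}^2\le 4\kappa\{1+2(p-k)(p+r+1)\}.
$$

*(ii) If the dimension is selected by BIC, then*
$$
\limsup_{n\to\infty}\,nE\|\hat B-B\|_{op}^2\le 4\kappa\{1+2(p-u)(p+r+1)\}.
$$

Part (i) with $k=u$ is Theorem 1 of [12], for the estimator analyzed in its proof, with an explicit constant. Part (ii) covers the data-driven dimension used in the estimation procedure of [12]. The constants do not involve gaps between eigenvalues of $\Sigma_x$.

It is remarked in [12] that finite fourth moments suffice for root-$n$ consistency. This also follows from Proposition 1, as a rate in probability. Fix $k\ge u$ and take $\Phi$ as in Proposition 2. As a function of $S$, the quantity $D(\Phi)$ is smooth and nonnegative, and it vanishes at $S=\Sigma$ (see Appendix A.3). Hence $D(\hat G_k)\le D(\Phi)=O_p(\|S-\Sigma\|_F^2)=O_p(1/n)$. Since $\hat\beta_{ols}-\beta=O_p(n^{-1/2})$, we obtain $\|\hat B-B\|_{op}=O_p(n^{-1/2})$.

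Because the Gaussian bounds hold in finite samples, the bases may grow with $n$. Theorem 2 of [12] asserts that some sequence of basis sizes gives consistency in probability when $B$ is only compact. The next result identifies such sequences and gives convergence in mean square.

**Theorem 2.** *Let $(b_j)_{j\ge1}$ be an orthonormal basis of $\mathcal H_X$ consisting of eigenfunctions of the covariance operator of $X$, with eigenvalues $\lambda_j>0$. Let $(c_i)_{i\ge1}$ be an orthonormal basis of $\mathcal H_Y$. Suppose that $p=p_n\to\infty$, $r=r_n\to\infty$ and*
$$
p\,(p+r\log n)\sum_{j\le p}\lambda_j^{-1}=o(n). \tag{5}
$$
*If the fitted dimension is a nonrandom $k_n\ge u_n$, or is selected by BIC, then $E\|\hat B-B\|_{op}^2\to0$ for every compact $B$.*

Condition (5) holds whenever $p_n$ and $r_n$ grow slowly enough.

## 5. Discussion

The root-$n$ rate of FEPLS is inherited from least squares, because the objective function keeps the two estimators close. This comparison does not give the limit distribution or the efficiency gain of the envelope estimator, for which [3] is still needed. Like the theory in [12], our results concern the global minimizer of (2), although the proof of Theorem 1(i) uses only the inequality $J(\hat G_k)\le J(\Phi)$.

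We have not treated the separate result for generalized linear models, Theorem 3 of [12]. A mean-square bound there would first require a modified estimator. In logistic regression, all responses coincide with positive probability, and the objective then has no minimizer.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

Complete $G$ to an orthogonal matrix $(G,G_0)$. For a matrix $A$ with $n$ rows, put $V(A)=|A^TA/n|$. Let
$$
R_G=n^{-1}(\mathbf Y-\mathbf X\hat\beta_G^T)^T(\mathbf Y-\mathbf X\hat\beta_G^T)
$$
be the residual covariance matrix, and let $R=R_{I_p}$. By (3),
$$
|S_y|\,|G^TS_{x|y}G|=V(\mathbf XG,\mathbf Y)=V(\mathbf XG)\,|R_G|,\qquad
|G^TS_x^{-1}G|=\frac{V(\mathbf XG_0)}{V(\mathbf X)}.
$$
Substituting these identities in (2), for $G$ and for $I_p$, gives
$$
\exp D(G)=\frac{V(\mathbf XG,\mathbf Y)\,V(\mathbf XG_0)}{V(\mathbf X,\mathbf Y)}
=\frac{|R_G|}{|R|}\cdot\frac{V(\mathbf XG)\,V(\mathbf XG_0)}{V(\mathbf X)}. \tag{6}
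$$
The last factor is at least one by Fischer's inequality.

Put $\Delta=\hat\beta_G-\hat\beta_{ols}$. The ordinary least squares residuals are orthogonal to the columns of $\mathbf X$, so $R_G=R+\Delta S_x\Delta^T$. Apply $-\log t\ge1-t$ to the eigenvalues of $R_G^{-1}R$, which are positive. This gives
$$
D(G)\ge-\log|R_G^{-1}R|\ge\operatorname{tr}(I_r-R_G^{-1}R)
=\operatorname{tr}(R_G^{-1}\Delta S_x\Delta^T)
\ge\frac{\|\Delta\|_F^2}{\operatorname{tr}(S_y)\operatorname{tr}(S_x^{-1})}.
$$
The last step uses $R_G\preceq S_y\preceq\operatorname{tr}(S_y)I_r$ and $S_x\succeq I_p/\operatorname{tr}(S_x^{-1})$. $\square$

### A.2. Proof of Proposition 2

Complete $\Phi$ to an orthogonal matrix $(\Phi,\Phi_0)$, taking the columns of $\Phi_0$ to be eigenvectors of $\Sigma_x$. We have $y=\beta\Phi\Phi^Tx+e$. Therefore the coordinates of $\Phi_0^Tx$ are uncorrelated with one another and with $(\Phi^Tx,y)$. By normality, the columns $z_1,\dots,z_{p-k}$ of $\mathbf X\Phi_0$ and the matrix $(\mathbf X\Phi,\mathbf Y)$ are mutually independent. Moreover, $z_j\sim N(0,\sigma_j^2I_n)$ for some $\sigma_j>0$.

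Let $P_j$ be the projection onto the column space of $(\mathbf X\Phi,\mathbf Y,z_1,\dots,z_{j-1})$, and let $Q_j=I_n-P_j$. Almost surely, $P_j$ has rank $d_j=k+r+j-1\le p+r-1$. Gram–Schmidt orthogonalization gives
$$
V(\mathbf X,\mathbf Y)=V(\mathbf X\Phi,\mathbf Y)\prod_{j}\frac{\|Q_jz_j\|^2}{n},\qquad
V(\mathbf X\Phi_0)\le\prod_j\frac{\|z_j\|^2}{n}.
$$
By the first equality in (6) and the inequality $\log(1+t)\le t$,
$$
0\le D(\Phi)\le\sum_{j=1}^{p-k}\log\frac{\|z_j\|^2}{\|Q_jz_j\|^2}
\le\sum_{j=1}^{p-k}\frac{\|P_jz_j\|^2}{\|Q_jz_j\|^2}.
$$
Since $z_j$ is independent of $P_j$, the $j$th ratio in the last sum is distributed as $\chi^2_{d_j}/\chi^2_{n-d_j}$, with independent numerator and denominator. By (4) and $n\ge n_0$, its $\|\cdot\|_3$ norm is at most
$$
\frac{d_j+2}{n-d_j-6}\le\frac{p+r+1}{n-p-r-5}\le\frac{2(p+r+1)}{n}.
$$
The triangle inequality completes the proof. $\square$

### A.3. Proof of Theorem 1

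The range conditions say that $B=BUU^*=WW^*B$. Hence $B=W\beta U^*$, model (1) holds with $e=W^*\epsilon$, and $\|\hat B-B\|_{op}\le\|\hat\beta-\beta\|_F$. From here on we use only (1) and $n\ge n_0$.

The diagonal entries of $S_y$ and $S_x^{-1}$ satisfy
$$
(S_y)_{ii}\sim(\Sigma_y)_{ii}\,\chi_n^2/n,\qquad (S_x^{-1})_{jj}\sim n(\Sigma_x^{-1})_{jj}/\chi^2_{n-p+1}.
$$
For the second relation, note that $n/(S_x^{-1})_{jj}$ is the residual sum of squares from regressing column $j$ of $\mathbf X$ on the other $p-1$ columns. The error variance in that regression is $1/(\Sigma_x^{-1})_{jj}$. By (4),
$$
\|\operatorname{tr}S_y\|_3\le\frac{n+2}{n}\operatorname{tr}\Sigma_y,\qquad
\|\operatorname{tr}S_x^{-1}\|_3\le\frac{n}{n-p-5}\operatorname{tr}\Sigma_x^{-1}.
$$
The product of these two bounds is at most $2\kappa$, because $n\ge2p+12$. For any data-dependent $\hat G$, Proposition 1 and Hölder's inequality therefore give
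$$
E\|\hat\beta_{\hat G}-\hat\beta_{ols}\|_F^2\le2\kappa\|D(\hat G)\|_3.
$$
Conditioning on $\mathbf X$ and using $\Sigma_e\preceq\Sigma_y$, we also have
$$
E\|\hat\beta_{ols}-\beta\|_F^2=n^{-1}\operatorname{tr}(\Sigma_e)\,E\operatorname{tr}(S_x^{-1})\le2\kappa/n.
$$
Since $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, it follows that
$$
nE\|\hat\beta_{\hat G}-\beta\|_F^2\le4\kappa\{1+n\|D(\hat G)\|_3\}. \tag{7}
$$

**(i) Fixed dimension.** Form $\Phi\in\mathcal G_k$ from an orthonormal basis of the envelope and $k-u$ further orthonormal eigenvectors of $\Sigma_x$. Then $0\le D(\hat G_k)\le D(\Phi)$, so (7) and Proposition 2 give
$$
nE\|\hat\beta-\beta\|_F^2\le4\kappa\{1+2(p-k)(p+r+1)\}. \tag{8}
$$
This proves (i).

**(ii) BIC.** Let $\Phi\in\mathcal G_u$ span the envelope. By the definition of $\hat k$,
$$
nD(\hat G_{\hat k})\le nD(\Phi)+ru(\log n)\,\mathbf 1\{\hat k<u\}. \tag{9}
$$
Hence (7) and Proposition 2 give
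$$
nE\|\hat\beta-\beta\|_F^2\le4\kappa\big\{1+2(p-u)(p+r+1)+ru(\log n)\Pr(\hat k<u)^{1/3}\big\}. \tag{10}
$$
It suffices to show that $\Pr(\hat k<u)=O(1/n)$, and we may assume $u\ge1$.

Write $D_S(G)$ to display the dependence on $S$. Every positive definite matrix is a Gram matrix, so Appendix A.1 applies with $\Sigma$ in place of $S$. In that case $\hat\beta_{ols}$ becomes $\beta$. The first equality in (6) gives $D_\Sigma(\Phi)=0$, because $\Phi_0^Tx$ is uncorrelated with $(\Phi^Tx,y)$.

Conversely, suppose that $D_\Sigma(G)=0$. Proposition 1 then gives $\operatorname{span}(\beta^T)\subseteq\operatorname{span}(G)$. Both factors on the right of (6) are at least one, so equality holds in Fischer's inequality, and $G^T\Sigma_xG_0=0$. Thus $\operatorname{span}(G)$ also reduces $\Sigma_x$, and $G$ has at least $u$ columns.

It follows that $D_\Sigma$ is positive on each of the compact sets $\mathcal G_0,\dots,\mathcal G_{u-1}$. By joint continuity in $(S,G)$, there are $c,\delta>0$ such that $D_S(G)-D_S(\Phi)\ge c$ on all these sets whenever $\|S-\Sigma\|_F\le\delta$. Once $nc>ru\log n$, inequality (9) shows that $\hat k<u$ forces $\|S-\Sigma\|_F>\delta$. By Chebyshev's inequality, this event has probability $O(1/n)$. $\square$

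### A.4. Proof of Theorem 2

Since the $b_j$ are eigenfunctions and $X$ is Gaussian, $(I-UU^*)X$ is independent of $x$. Thus (1) holds with $e=W^*\{B(I-UU^*)X+\epsilon\}$. Moreover,
$$
\kappa\le E\|Y\|^2\sum_{j\le p}\lambda_j^{-1},
$$
where $E\|Y\|^2<\infty$ because $Y$ is a Gaussian element of a Hilbert space.

Condition (5) implies that $n\ge n_0$ for all large $n$. Apply (8), or (10) with the probability bounded by one. In either case, (5) gives
$$
E\|\hat B-W\beta U^*\|_{op}^2\le\frac{4\kappa}{n}\{1+2p(p+r+1)+pr\log n\}\to0.
$$
Finally, the projections $UU^*$ and $WW^*$ converge strongly to the identity, and $B$ is compact. Therefore $W\beta U^*=WW^*BUU^*$ converges to $B$ in operator norm. $\square$
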